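# The approximability of the robust p-center location problem on networks with polyhedral uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the minmax $p$-center location problem on undirected networks whose edge lengths are non-negative affine functions of $d$ parameters ranging over a polytope. Every vertex is both a client and a candidate site, and in each scenario a client uses its nearest facility. For unweighted vertices and fixed $d$, we determine the best ratio attainable in polynomial time up to an absolute constant factor: unless P = NP, it is $\Theta(\log d/\log\log d)$. When $d$ is part of the input, we give a polynomial time $O(\log p)$-approximation for the unweighted problem. This is optimal up to a factor $O(\log\log p)$ unless $\mathrm{NP}\subseteq \mathrm{DTIME}(\nu^{O(\log\log \nu)})$. With non-negative affine vertex weights and fixed $d$, the best ratio is $d^{\Theta(1)}$ unless P = NP.

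**Keywords** Robust optimization · Center problem · Polyhedral uncertainty · Approximation algorithm · Hardness of approximation

**Mathematics Subject Classification** 90B80 · 90C17 · 68W25 · 68Q17

## 1 Introduction

Facilities are located once, while the travel times in the network around them keep changing. These changes are usually correlated, since causes such as weather and traffic act on many roads together. The $p$-center location problem asks for $p$ sites that minimize the largest distance from a client to its nearest site. Its minmax robust version asks that this distance be small under every possible realization of the data.

Kariv and Hakimi (1979) proved that the classical problem is NP-hard on general networks. Gonzalez (1985) and Hochbaum and Shmoys (1985) gave 2-approximation algorithms, and Plesník (1987) obtained the same ratio with vertex weights. No smaller ratio is possible unless P = NP (Hsu and Nemhauser 1979).

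Much of the work on robust centers uses independent intervals. Averbakh and Berman (2000) and Burkard and Dollani (2002) solved the minmax regret 1-center problem on trees, and Averbakh (2003) proved it NP-hard on general networks. Duran-Mateluna et al. (2023) developed exact methods for a two-stage $p$-center problem with interval data.

Correlation can be expressed by a discrete set of scenarios. Hochbaum and Pathria (1998) and Bhatia et al. (1998) studied the minmax $p$-center problem in this model, and Chakrabarty et al. (2025) treated further clustering objectives. In this line of work, two scenarios admit a 3-approximation, whereas three scenarios admit no finite ratio unless P = NP.

Seyyedi Ghomi and Baroughi (2022) considered, alongside discrete scenarios, *dynamic* data, in which lengths and weights are linear functions of one common parameter. They gave polynomial algorithms for one facility on a tree, and they mention polyhedral uncertainty as another model. This raises the question of what can be done with linearly correlated data when there are many facilities, many parameters and a general network. The best general ratio in terms of $d$ that we know to follow from earlier work is $2(d+1)$, for unweighted vertices. It comes from solving the classical problem at the centroid of the parameter set, in the spirit of Bertsimas et al. (2011); see Sect. 6.

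In this paper we answer the question for the minmax criterion. (Under minmax regret no finite ratio is possible unless P = NP, since with one scenario a solution of regret zero is an optimal $p$-center.) Networks are undirected, lengths are non-negative, and every vertex is a candidate site. We prove the following.

1. For unweighted vertices and every fixed $d\ge 3$, ratio $O(\log d/\log\log d)$ is attainable in polynomial time (Theorem 4.4). For large fixed $d$ it is NP-hard to improve this by more than a constant factor (Theorem 5.7).
2. For unweighted vertices and arbitrary $d$, ratio $O(\log p)$ is attainable in polynomial time (Theorem 3.2). Ratio $o(\log p/\log\log p)$ is not attainable unless $\mathrm{NP}\subseteq \mathrm{DTIME}(\nu^{O(\log\log \nu)})$ (Theorem 5.7).
3. With non-negative affine vertex weights and large fixed $d$, the best polynomial time ratio is $d^{\Theta(1)}$ unless P = NP (Theorem 6.1).

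The algorithms are deterministic and open at most $p$ facilities.

Several of our tools are borrowed. The anchors of Sect. 2 play the role of the center capturing vertices of Panigrahy and Vishwanathan (1998). The potential in Lemma 3.1 is a scalar form of the barrier of Batson et al. (2012). Section 4 uses ball growing (Awerbuch 1985) and a barycentric spanner (Awerbuch and Kleinberg 2008). Stacking hard covering instances in layers is the idea of Chuzhoy et al. (2005) for the asymmetric $p$-center problem, and our decoding of labels follows Feige (1998).

Section 2 states the problem and its basic properties. Sections 3 and 4 give the algorithms for an arbitrary and for a fixed number of parameters. Section 5 proves the lower bounds, Sect. 6 treats vertex weights, and Sect. 7 concludes.

## 2 Problem statement

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices. Let $T\subset\mathbb R^d$ be a non-empty bounded polytope given by rational inequalities; its points are the *scenarios*. Each edge $e$ has a length $\ell_e(t)=a_e\cdot t+b_e$, with rational coefficients, that is non-negative on $T$. For $d=1$ these are dynamic edge lengths. The input size is denoted by $I$.

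Write $\delta_t$ for the shortest path distance in scenario $t$, and put $B_t(v,r)=\{u:\delta_t(v,u)\le r\}$. For $S,X\subseteq V$ define

$$\rho(v,X)=\max_{t\in T}\min_{x\in X}\delta_t(v,x),\qquad \rho(S,X)=\max_{v\in S}\rho(v,X).$$

Distances to the empty set are infinite. The *robust $p$-center location problem* is

$$\mathrm{OPT}=\min\{\rho(V,X): X\subseteq V,\ |X|\le p\}.\tag{1}$$

In the absolute version, a facility may lie at a fixed fraction of an edge. Moving it to the nearer endpoint at most doubles its distance from any vertex. Hence all our bounds carry over to that version within a factor of two.

The value $\rho(v,X)$ is computed by a linear program: maximize $\varphi(v)$ subject to $t\in T$, $\varphi=0$ on $X$, and $|\varphi(u)-\varphi(u')|\le \ell_{uu'}(t)$ for all edges $uu'$. We also use

$$D(u,v)=\max_{t\in T}\delta_t(u,v),\qquad \Gamma(v,c)=\{u: D(u,v)\le c\}.$$

The function $D$ satisfies the triangle inequality. However, (1) is not the $p$-center problem for $D$, because facilities can serve a client jointly.

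**Example 2.1** Take a star with center $v$ and $d$ leaves, where edge $i$ has length $t_i$ and $T=\{t\ge0:\sum_i t_i\le1\}$. Every leaf $x$ has $D(v,x)=1$, but a set $X$ of $j$ leaves has $\rho(v,X)=1/j$.

**Lemma 2.2** *Let $v\in V$, and let $X,Y\subseteq V$ be non-empty.*

*(i) $\rho(v,X)\le\rho(v,Y)+\rho(Y,X)$.*

*(ii) If $t_j\in T$, $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$, then some $x\in X$ satisfies $\sum_j\lambda_j\delta_{t_j}(v,x)\le\rho(v,X)$.*

*(iii) If $\rho(v,X)\le r$, then $\rho(v,X\cap B_t(v,2r))\le 2r$ for every $t\in T$.*

*(iv) There is a probability vector $\mu$ on $X$ with $\sum_x\mu_x\delta_t(v,x)\le\rho(v,X)$ for all $t\in T$.*

*Proof* Part (i) is the triangle inequality in each scenario.

For (ii), take any $t_0\in T$ and put $t=\sum_j\lambda_jt_j+(1-\sum_j\lambda_j)t_0\in T$. Then $\ell_e(t)\ge\sum_j\lambda_j\ell_e(t_j)$ for every edge, so $\delta_t\ge\sum_j\lambda_j\delta_{t_j}$. Choose $x\in X$ nearest to $v$ in scenario $t$.

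For (iii), let $t'\in T$ be arbitrary. By (ii), some $x\in X$ has $\delta_t(v,x)+\delta_{t'}(v,x)\le2r$.

For (iv), the sum is continuous, linear in $\mu$ and concave in $t$, so the minimax theorem applies. □

It suffices to design a procedure that, when $\mathrm{OPT}\le1$, returns a set $X$ with $|X|\le p$ and $\rho(V,X)\le\alpha$. Indeed, all positive finite values of $\rho$ lie in $[2^{-b},2^b]$ for some $b=I^{O(1)}$. Run the procedure with the lengths divided by $2^i$, for every integer $i$ with $|i|\le b+\lceil\log_2\alpha\rceil+1$. Discard the runs that fail or open too many facilities, and keep the best result. This is a $2\alpha$-approximation. If $\mathrm{OPT}=0$, the smallest scale gives cost below $2^{-b}$, and hence zero.

Accordingly, until the end of Sect. 4 we fix a set $X^*$, unknown to the algorithms, with

$$|X^*|\le p,\qquad \rho(V,X^*)\le1.$$

Call $v$ a *$c$-anchor* if $\rho(v,V\setminus\Gamma(v,c))>1$.

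**Algorithm 1:** Find the facilities at anchors, for a given $c$.

1. Compute $D$ and all $c$-anchors by linear programming.
2. Return an inclusion-maximal set $A$ of $c$-anchors whose pairwise $D$-distances exceed $2c$.

**Lemma 2.3** *Let $Y=X^*\setminus\bigcup_{a\in A}\Gamma(a,c)$. Then $|Y|\le p-|A|$. If $\delta_t(v,A)>r+2c$, then $B_t(v,r)$ contains no $c$-anchor, and $X^*\cap B_t(v,r)\subseteq Y$.*

*Proof* The sets $\Gamma(a,c)$, $a\in A$, are pairwise disjoint. Each meets $X^*$, since otherwise $\rho(a,V\setminus\Gamma(a,c))\le\rho(a,X^*)\le1$. This proves the first claim. Every $c$-anchor, and every vertex of $X^*\setminus Y$, is within $D$-distance $2c$ of a vertex of $A$. This proves the second. □

## 3 Robust p-center location problem with an arbitrary number of parameters

We show that Algorithm 1 alone suffices when $c$ is a large enough multiple of $\log p$. A region without anchors can be split into two disjoint regions by means of one more scenario, and the splitting can be repeated. The proof has to control the displacement that accumulates in the earlier scenarios.

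**Lemma 3.1** *Let $s\ge1$ be an integer and $c=48s$. If $B_t(v,8s+16)$ contains no $c$-anchor, then it contains at least $2^s$ vertices of $X^*$.*

*Proof* We prove the following claim by induction on $i=0,\dots,s$. Let $u\in V$, and let $(t_j,r_j)_j$ be a non-empty finite list of scenarios and positive numbers with

$$\sum_j\frac1{r_j}\le\frac18-\frac{i}{16s}.\tag{2}$$

If the region $\Omega=\bigcap_jB_{t_j}(u,r_j+8i)$ contains no $c$-anchor, then $|X^*\cap\Omega|\ge2^i$. The lemma is the case $i=s$, $u=v$, with the single pair $(t,16)$.

For $i=0$, Lemma 2.2(ii) gives $x\in X^*$ with $\sum_j\delta_{t_j}(u,x)/r_j\le1$. Thus $x\in\Omega$.

Let $i\ge1$, and put

$$q=\sum_jr_j^{-2},\qquad \lambda_j=\frac2{r_j}+\frac{1}{2q\,r_j^{2}}.$$

Then $\sum_j\lambda_j\le3/4$. The vertex $u$ lies in $\Omega$, so it is not an anchor. By Lemma 2.2(ii) there is a vertex $u'$ with $D(u,u')>c$ such that the numbers $\varepsilon_j=\delta_{t_j}(u,u')$ satisfy $\sum_j\lambda_j\varepsilon_j\le1$. In particular,

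$$\varepsilon_j\le r_j/2,\qquad \sum_j\varepsilon_j/r_j^2\le2q.$$

Put $r'_j=r_j+8-\varepsilon_j$. Since $r_j\ge8$ by (2), we have $r_j/2\le r_j'\le2r_j$. Therefore

$$\sum_j\Big(\frac1{r_j}-\frac1{r'_j}\Big)=\sum_j\frac{8-\varepsilon_j}{r_jr_j'}\ge4q-2\sum_j\frac{\varepsilon_j}{r_j^2}\ge0.$$

Choose $t^*$ with $\delta_{t^*}(u,u')>48s$. Append $(t^*,16s)$ to the list $(t_j,r_j)_j$ at $u$, and also to the list $(t_j,r_j')_j$ at $u'$. Both new lists satisfy (2) for $i-1$.

Both new regions lie in $\Omega$. For the region at $u'$ this follows from $\varepsilon_j+r_j'+8(i-1)=r_j+8i$. The two regions are disjoint, because their radii in scenario $t^*$ are less than $24s$. By induction, each contains at least $2^{i-1}$ vertices of $X^*$. □

**Theorem 3.2** *Problem (1), with $d$ part of the input, can be approximated in polynomial time within ratio $240\lceil\log_2(p+1)\rceil$.*

*Proof* Run Algorithm 1 with $c=48s$, where $s=\lceil\log_2(p+1)\rceil$. Since $2^s>p$, Lemma 3.1 shows that every ball $B_t(v,8s+16)$ contains an anchor. By Lemma 2.3, $|A|\le p$ and $\rho(V,A)\le8s+16+2c\le120s$. The search over scales costs a factor of two. □

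## 4 Robust p-center location problem with a fixed number of parameters

We now remove the dependence on $p$. Away from the anchors, a ball whose need for facilities grows slowly with its radius can be served cheaply in all scenarios at once. A ball whose need grows quickly contains so much of $X^*$ that a greedy algorithm can afford to hit it. We first reduce the number of scenarios.

**Lemma 4.1** *In time $I^{O(d^2)}$ one can find $T_0\subseteq T$ with $|T_0|\le(2d+1)^d$ such that every $t\in T$ has some $t'\in T_0$ with $\delta_t\le2\delta_{t'}$.*

*Proof* The claim is trivial if $T$ is a point. Passing to its affine hull, we may assume that $T$ has dimension $d$. By enumeration, choose vertices $s_0,\dots,s_d$ of $T$ that span a simplex of maximum volume. Use the coordinates $\tau$ given by $t=s_0+\sum_i\tau_i(s_i-s_0)$. Replacing $s_i$ by $t$ multiplies the volume by $|\tau_i|$. So $|\tau_i|\le1$ at all vertices of $T$, and hence on $T$.

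Let $T_0$ consist of the points of $T$ whose coordinates are multiples of $1/(2d)$ in $[-1/2,1/2]$. Given $t\in T$, choose $\sigma_i\in[0,1/d)$ so that $\tau_i+\sigma_i$ is a multiple of $1/d$. This multiple lies in $[-1,1]$. The point $s$ with coordinates $\sigma$ lies in the simplex. Thus $t'=(t+s)/2$ belongs to $T_0$, and $\ell_e(t')\ge\ell_e(t)/2$ for every edge. □

For non-empty $S\subseteq V$, define

$$\kappa(S)=\min\{|P|:P\subseteq V,\ \rho(S,P)\le2\}.$$

**Lemma 4.2** *Let $g\ge2$ and $c=(28g)^2$. Write $B_i=B_t(v,i)$, and let $j\ge0$. If $B_{j+4}$ contains no $c$-anchor, then there is $Q\subseteq V$ with*

$$\rho(B_j,Q)\le c,\qquad |Q|\le\frac{\kappa(B_{j+6})}{2g}.$$

*Proof* Let $P$ attain $\kappa(B_{j+6})$, and put $P'=P\cap B_{j+4}$. Lemma 2.2(iii) gives $\rho(B_j,P')\le4$.

Fix $x\in P'$, and put $P_x=P\setminus\Gamma(x,c/2)$. We first show that $\rho(x,P_x)\le6$. Since $x$ is not an anchor, Lemma 2.2(iii) gives $\rho(x,S_x)\le2$ for

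$$S_x=B_t(x,2)\setminus\Gamma(x,c)\subseteq B_{j+6}.$$

For $u\in S_x$, choose $t'$ with $\delta_{t'}(u,x)>c$. Then $P\cap B_{t'}(u,4)\subseteq P_x$, because $c-4\ge c/2$. So $\rho(u,P_x)\le4$, again by Lemma 2.2(iii). Now Lemma 2.2(i) yields $\rho(x,P_x)\le6$.

By Lemma 2.2(iv), there is a probability vector $\mu^x$ on $P_x$ with

$$\sum_y\mu^x_y\,\delta_{t'}(x,y)\le6\qquad\text{for all }t'\in T.\tag{3}$$

Each $y\in P_x$ has $D(x,y)>c/2$, so (3) forces $\mu^x_y\le12/c$.

Let $Z$ contain each vertex of $P$ independently with probability $\theta=1/(4g)$. The mass $\mu^x(Z)$ has mean $\theta$ and variance at most $12\theta/c$. By Chebyshev's inequality,

$$\Pr[\mu^x(Z)<\theta/2]\le\frac{48}{\theta c}<\frac1{4g}.$$

If $\mu^x(Z)\ge\theta/2$, then (3) gives $\rho(x,Z)\le12/\theta=48g$. Let

$$Q=Z\cup\{x\in P':\mu^x(Z)<\theta/2\}.$$

Then $\rho(B_j,Q)\le4+48g\le c$ for every outcome, and the expected size of $Q$ is at most $|P|/(2g)$. □

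Set

$$F=(2d+1)^d,\qquad M=\lceil4\ln(4F)\rceil+4,\qquad g=\lceil(\ln M)^{1/3}\rceil+1,$$

$$c=(28g)^2,\qquad J=\lceil\log_gM\rceil,\qquad r=8J+2.$$

For $d\ge3$ we have $M=O(d\log d)$, $c=O((\log d)^{2/3})$ and $r=O(\log d/\log\log d)$.

**Algorithm 2:** Find at most $p$ facilities of cost $O(r+c)$.

1. Compute $A$ by Algorithm 1, and $T_0$ by Lemma 4.1.
2. For each $t\in T_0$, choose a maximal set $V_t\subseteq\{v:\delta_t(v,A)>r+2c\}$ whose pairwise $\delta_t$-distances exceed $2r$. Call a pair $(v,t)$ with $v\in V_t$ *heavy* if $\kappa(B_t(v,8J))>M$, and *light* otherwise.
3. For each light pair, find $j\in\{0,8,\dots,8(J-1)\}$ and a set $Q$ such that
$$\rho(B_t(v,j+2),Q)\le c,\qquad |Q|\le\kappa(B_t(v,j))/2.$$
Call $B_t(v,j+2)$ the *core* of the pair.
4. Among the light pairs of all scenarios in $T_0$, select a maximal family with pairwise disjoint cores. Let $X_1$ be the union of their sets $Q$.
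5. Find a set $X_2$ that meets $B_t(v,r)$ for every heavy pair, by repeatedly taking a vertex that lies in the largest number of balls not yet met.
6. Return $X=A\cup X_1\cup X_2$.

**Lemma 4.3** *If $\mathrm{OPT}\le1$, then Algorithm 2 returns a set $X$ with $|X|\le p$ and $\rho(V,X)\le6r+4c$.*

*Proof* Let $Y$ be as in Lemma 2.3, and put $k=p-|A|\ge|Y|$. Consider $v\in V_t$ and write $B_j=B_t(v,j)$. By Lemma 2.2(iii), $\rho(B_j,X^*\cap B_{j+2})\le2$. Together with Lemma 2.3, this gives

$$1\le\kappa(B_j)\le|Y\cap B_{j+2}|\qquad(0\le j\le8J).\tag{4}$$

For a fixed $t$, the balls $B_t(v,r)$ with $v\in V_t$ are disjoint. Hence $|V_t|\le k$.

*Light pairs.* Here $\kappa(B_{8J})\le M\le g^J$. So some $j\in\{0,8,\dots,8(J-1)\}$ has $\kappa(B_{j+8})\le g\,\kappa(B_j)$. The ball $B_r$ contains no anchor, and Lemma 4.2 with $j+2$ in place of $j$ shows that Step 3 succeeds. By (4), each set $Q$ is at most half as large as the part of $Y$ in its core. The selected cores are disjoint, so $|X_1|\le k/2$.

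*Heavy pairs.* There are at most $Fk$ of them. If there is one, then $k>M$, because by (4) each of their balls contains more than $M$ vertices of $Y$. At every stage of Step 5, some vertex of $Y$ lies in at least a fraction $M/k$ of the remaining balls. After $\lceil(k/M)\ln(4F)\rceil$ choices, at most $k/4$ balls remain. Therefore

$$|X_2|\le\frac kM\ln(4F)+1+\frac k4\le\frac kM\big(\ln(4F)+1\big)+\frac k4\le\frac k2.$$

It follows that $|X|\le p$.

*Cost.* Let $t\in T_0$ and $u\in V$. Either $\delta_t(u,A)\le r+2c$, or $\delta_t(u,v)\le2r$ for some $v\in V_t$. If $(v,t)$ is heavy, then $\delta_t(v,X_2)\le r$. If it is light, its core shares a vertex $w$ with a selected core. That core is served within $c$ in every scenario, including $t$. So

$$\delta_t(v,X_1)\le\delta_t(v,w)+c\le r+c.$$

In all cases $\delta_t(u,X)\le3r+2c$. By Lemma 4.1, twice this bound holds for all $t\in T$. □

**Theorem 4.4** *For $d\ge3$, problem (1) can be approximated within ratio $O(\log d/\log\log d)$ in time $I^{O(d^2)}$. The implied constants are absolute. In particular, the time is polynomial for every fixed $d$.*

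*Proof* Steps 2 and 3 only require enumerating vertex sets of size at most $M$ and solving linear programs. The result follows from Lemmas 4.1 and 4.3 and the search over scales. □

## 5 Hardness of the robust p-center location problem

We build a layered network from a 3-CNF formula. If the formula is satisfiable, every vertex can be served from nearby layers. Otherwise, for every choice of facilities, some scenario cuts off a vertex together with its badly served ancestors.

Throughout, $h\ge4$ is an even integer and $\nu$ is the size of the formula. We use three known results.

**Theorem 5.1** (Arora et al. 1998; Raz 1998; Feige 1998) *For every integer $m\ge2$, a 3-CNF formula can be transformed in time $\nu^{O(\log m)}$ into a simple biregular bipartite graph with sides $U,W$, alphabets $\Sigma_U,\Sigma_W$, and a map $\pi_{uw}:\Sigma_U\to\Sigma_W$ for each edge. The degrees are at least $m$. The degrees and the alphabet sizes are at most $m^{O(1)}$.*

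*A labeling satisfies $uw$ if $\pi_{uw}$ maps the label of $u$ to that of $w$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $1/m$ of them.*

This is the $O(\log m)$-fold parallel repetition of the clause–variable game for 3SAT-5.

**Theorem 5.2** (Lubotzky et al. 1988) *Let $q_1,q_2\equiv1\pmod4$ be primes with $q_2\ge q_1^3$, and let $N=q_2(q_2^2-1)/2$. In time $N^{O(1)}$ one can construct a simple $(q_1+1)$-regular bipartite graph with $N$ vertices on each side and no 4-cycle, whose biadjacency matrix has second singular value at most $2\sqrt{q_1}$.*

When their graph is not bipartite, we take its bipartite double cover.

**Theorem 5.3** (Sauer and Spencer 1978) *Let two graphs on $N$ vertices have maximum degrees $\Delta_1,\Delta_2$ with $2\Delta_1\Delta_2<N$. Then some bijection between their vertex sets maps no edge onto an edge.*

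Their proof finds the bijection in polynomial time, by transpositions that reduce the number of common edges.

A *link* is a bipartite graph between $N$ *parents* and $N$ *children*. The parents adjacent to each child are partitioned into *slots*, which may be empty. These slots are arranged in a rectangular array, of the same shape for all children. Let $Z$ be a set of parents and $u$ a child.

- $Z$ *supports* $u$ if it meets every slot in some row of $u$.
- $Z$ *reaches* $u$ if it meets more than a fraction $1/h$ of the slots in some row of $u$.

A link is *thin* if, for any distinct children $u$ and $u'$, the set of parents of $u'$ does not reach $u$.

**Lemma 5.4** *There are integers $\Theta=h^{O(1)}$, depending only on $h$, and $N_0=\nu^{O(\log h)}$ with the following property. For every $N\ge N_0$ one can construct a thin link and an integer $k$ with $N/\Theta\le k\le N/(8h^2)$, in time $\nu^{O(\log h)}N^{O(1)}$. The degrees and the number of slots per child are at most $\Theta$, and the following hold.*

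*(a) If the formula is satisfiable, some $k$ parents support all but at most $k$ children.*

*(b) Otherwise, every set of at most $2hk$ parents reaches at most $N/(4h)$ children.*

*Proof* Put $\beta=32h^3$, and apply Theorem 5.1 with $m=64h^3\beta^2$. Let $\Lambda=h^{O(1)}$ bound the degrees and alphabet sizes, and let $K\ge4h$ be the degree on the side $W$. Note that $|W|/\Lambda\le|U|\le\Lambda|W|$.

Choose a prime $q$ with $8h^2\Lambda^2\le q\le16h^2\Lambda^2$. Put $\Theta=2q\Lambda$, $n_0=q^2|W|$ and $N_0=n_0^2$. Replace the instance by $\lfloor N/n_0\rfloor\ge n_0$ disjoint copies of itself, and from now on let $U,W$ refer to this union. The statements about labelings in Theorem 5.1 remain true.

Put $k=q|U|$. Then $k\ge n_0$ and $N/2\le q^2|W|\le N$, which gives $N/\Theta\le k\le N/(8h^2)$.

By greedy coloring, choose $\xi:U\to\mathbb F_q$ and $\eta:W\to\mathbb F_q$ so that two vertices with a common neighbor receive different values. The parents are the triples $(u,i,\sigma)\in U\times\mathbb F_q\times\Sigma_U$. The children are the triples $(w,a,b)\in W\times\mathbb F_q^2$. For each of the $K$ neighbors $u$ of $w$, the child $(w,a,b)$ *queries* the pair

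$$(u,i),\qquad i=\eta(w)\xi(u)^2+a\,\xi(u)+b.$$

It is adjacent to all parents $(u,i,\sigma)$ of its queries, and it has one row for each $\tau\in\Sigma_W$. In row $\tau$, the slot of the query $(u,i)$ is $\{(u,i,\sigma):\pi_{uw}(\sigma)=\tau\}$.

Both sides have at most $N$ vertices. Pad them to size $N$ with isolated vertices; this adds fewer than $n_0\le k$ children. Degrees and slot counts are at most $\max\{q\Lambda,\Lambda^2\}\le\Theta$.

Suppose that distinct children $(w,a,b)$ and $(w',a',b')$ share a query. Then $w=w'$ or $\eta(w)\ne\eta(w')$, so their polynomials of degree at most two differ. Since $\xi$ is injective on the neighbors of $w$, the children share at most $2\le K/h$ queries. Hence the link is thin.

For (a), take a labeling that satisfies all edges, and choose the $k$ parents $(u,i,\sigma)$ in which $\sigma$ is the label of $u$. They support $(w,a,b)$ through the row given by the label of $w$.

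For (b), let $|Z|\le2hk$. Padding children are never reached, so we ignore them. Associate with each of the $k$ pairs $(u,i)$ the list $\{\sigma:(u,i,\sigma)\in Z\}$. Call the pair *long* if its list has more than $\beta$ labels. At most a fraction $2h/\beta$ of the pairs are long, and all pairs are queried equally often. By Markov's inequality, the fraction of children with more than $K/(2h)$ long queries is at most $4h^2/\beta=1/(8h)$.

Let $\varepsilon$ be the fraction of children that are reached and have at most $K/(2h)$ long queries. Such a child has a row $\tau$ and more than $K/(2h)\ge2$ queries whose lists have at most $\beta$ labels and contain a label mapped to $\tau$. Two independent uniform queries of this child are distinct and both of this kind with probability at least $1/(8h^2)$.

Define a random labeling as follows. Each $u$ independently picks a uniform $i_u\in\mathbb F_q$, and then a uniform label from the list of $(u,i_u)$, or any label if that list is empty. Each $w$ picks a uniform neighbor $u'$ and takes the image under $\pi_{u'w}$ of the label of $u'$.

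For distinct neighbors $u,u'$ of $w$, the pair $(i_u,i_{u'})$ is uniform on $\mathbb F_q^2$. So is the pair of indices queried at $u,u'$ by $(w,a,b)$ for uniform $a,b$, because $\xi(u)\ne\xi(u')$. Thus the expected fraction of satisfied edges is at least $\varepsilon/(8h^2\beta^2)$. It is at most $1/m$, so $\varepsilon\le1/(8h)$. Adding the two fractions proves (b). □

Fix a prime $q_1\equiv1\pmod4$ with $8h\Theta\le q_1=O(h\Theta)$, and put $\Delta=\Theta+q_1+1=h^{O(1)}$. Let $q_2$ be the smallest prime congruent to 1 modulo 4 that exceeds $\max\{N_0,q_1^3,2\Delta^{2h+3}\}$. Set

$$N=q_2(q_2^2-1)/2=\nu^{O(\log h)}h^{O(h)}.$$

For this $N$, call the link of Lemma 5.4 the *first link*. The *second link* is the graph of Theorem 5.2, in which every child has a single row and each slot holds one parent.

**Lemma 5.5** *The second link is thin, and every set of at most $N/(2h)$ parents reaches at most $k$ children.*

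*Proof* Put $K'=q_1+1$. Two children share at most $1\le K'/h$ parents, so the link is thin. Let $|Z|\le N/(2h)$, and let $z(u)$ be the number of parents of $u$ in $Z$. The singular value bound gives

$$\sum_u\big(z(u)-K'|Z|/N\big)^2\le4q_1|Z|\le2K'N/h.$$

Each reached child contributes more than $(K'/(2h))^2$. So there are at most $8hN/K'\le N/\Theta\le k$ of them. □

The network is constructed in two steps.

**Step 1.** Build a graph $H$ with layers $L_0,\dots,L_h$ of size $N$. Join $L_i$, as parents, to $L_{i+1}$, as children, by the first link if $i$ is even and by the second link if $i$ is odd. The degrees of $H$ are at most $\Delta$.

When a link is added, identify its parents with $L_i$ by Theorem 5.3. One of the two graphs joins the vertices of $L_i$ that are within $2h$ edges of each other in the part already built. The other joins the parents that have a common child in the new link. Their degrees are at most $\Delta^{2h+1}$ and $\Delta^2$, so the theorem applies. We obtain the following property.

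(∗) *Two distinct parents of a vertex of $L_{i+1}$ are not joined by a walk of at most $2h$ edges within $L_0\cup\dots\cup L_i$.*

**Step 2.** Color $L_1\cup\dots\cup L_h$ so that distinct vertices within $2h+2$ edges of each other in $H$ get different colors. Use separate colors for odd and even layers. Greedy coloring needs at most $2\Delta^{2h+3}$ colors.

Introduce a parameter $t_{\chi,s}$ for each color $\chi$ and each position $s$ in the array of slots of that color. Then

$$d\le2\Delta^{2h+4}=h^{O(h)}.\tag{5}$$

Let $T$ consist of all $t\ge0$ for which, for each color, the parameters in each row have average at most $1/h$. This is a product of simplices, a locally budgeted set in the sense of Goerigk and Lendl (2021).

The edge from a vertex of color $\chi$ to a parent in its slot $s$ has length $1+h\,t_{\chi,s}$. Finally, add a root. Join it to every vertex of $L_0$ by an edge of constant length 1, and to every other vertex by an edge of constant length $h$. Put $p=hk+1$.

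**Lemma 5.6** *If the formula is satisfiable, then $\mathrm{OPT}\le4$. Otherwise, $\mathrm{OPT}\ge h$.*

*Proof* If $Z$ supports $u$, then $\rho(u,Z)\le2$, because in every scenario some parameter of the supporting row is at most $1/h$.

Suppose that the formula is satisfiable. Open the root. For each even $i<h$, open the $k$ vertices of $L_i$ given by Lemma 5.4(a), and the at most $k$ vertices of $L_{i+1}$ that they do not support. This uses at most $p$ facilities. Layer $L_0$ is served within 1, and the odd layers within 2. Every remaining vertex is supported by the preceding layer, so it is served within 4.

Now suppose that the formula is unsatisfiable, and let $|X|\le p$. Put $Z_0=X\cap L_0$. Let $Z_{i+1}$ consist of $X\cap L_{i+1}$ and the vertices reached by $Z_i$. By induction, Lemmas 5.4(b) and 5.5 give

$$|Z_i|\le p+k\le2hk\quad(i\text{ even}),\qquad |Z_i|\le p+\frac N{4h}\le\frac N{2h}\quad(i\text{ odd}).$$

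So there is a vertex $v\in L_h\setminus Z_h$. Put $C_h=\{v\}$, and let $C_{i-1}$ consist of the parents of vertices of $C_i$ that lie outside $Z_{i-1}$. The set $C=\bigcup_iC_i$ is disjoint from $X$.

*Mark* a slot of a vertex $u$ if it contains a parent $x$ such that exactly one of $u,x$ lies in $C$. We claim that, for every $u\in L_i$ with $i\ge1$, at most a fraction $1/h$ of the slots in each row of $u$ are marked.

*Case 1.* Let $u\in C$. Every marked slot of $u$ meets $Z_{i-1}$. Since $u\notin Z_i$, the set $Z_{i-1}$ does not reach $u$, and the claim follows.

*Case 2.* Let $u\notin C$. Assign to every vertex of $C\setminus\{v\}$ one of its children in $C$, called its successor. Suppose that two parents $x,x'\in C$ of $u$ have different successors. The successor paths from $x$ and $x'$ to $v$ first meet at a vertex $w\in L_j$ with $j>i$. The vertices that precede $w$ on these paths are distinct parents of $w$. They are joined through $x,u,x'$ by a walk of $2(j-i)+2\le2h$ edges within $L_0\cup\dots\cup L_{j-1}$. This contradicts (∗).

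Hence the parents of $u$ in $C$, if there are any, are all parents of a single vertex $u'\in C_i$. Since $u'\ne u$ and the links are thin, the claim follows.

All vertices that have a marked slot are within $h+1$ edges of $v$, so they have distinct colors. Set the parameters of the marked slots to 1 and all other parameters to 0. By the claim, this is a scenario $t\in T$. In it, every edge of $H$ that leaves $C$ has length $h+1$.

A path from $v$ to $X$ must leave $C$. It first does so by an edge of length at least $h$, or by an edge from $L_0$ to the root. In the latter case it has already used at least $h$ edges, each of length at least 1. Thus $\delta_t(v,X)\ge h$. □

**Theorem 5.7** *There is an absolute constant $\gamma>0$ such that the following hold, even when $T$ is a product of simplices and all lengths are at least 1 on $T$.*

*(i) For every sufficiently large fixed $d$, it is NP-hard to approximate problem (1) within ratio $\gamma\log d/\log\log d$.*

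*(ii) When $d$ is part of the input, no polynomial time algorithm attains ratio $\gamma\log n/\log\log n$ for all large $n$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{O(\log\log\nu)})$. The same holds with $p$ in place of $n$.*

*Proof* By Lemma 5.6, any ratio below $h/4$ decides satisfiability.

For (i), take the largest even $h$ for which the bound in (5) is at most $d$, and pad with unused parameters. Then $h=\Omega(\log d/\log\log d)$. Since $h$ is fixed, the reduction takes polynomial time.

For (ii), take $h=2\lceil\log_2\nu\rceil$. The reduction takes time $\nu^{O(\log\log\nu)}$, and $\log p\le\log n=O(h\log h)$. So both $\log n/\log\log n$ and $\log p/\log\log p$ are $O(h)$. □

## 6 Robust p-center location problem with vertex weights

Suppose now that every vertex has a rational affine weight $w_v(t)$ that is non-negative on $T$. The cost of $X$ is

$$\max_{t\in T}\max_{v\in V}w_v(t)\,\delta_t(v,X).$$

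In the classical problem, weights do not change the best ratio. Under polyhedral uncertainty they do, because a facility of small weight need not itself be well served.

**Theorem 6.1** *For every fixed $d$, the weighted problem has a polynomial time $2(d+1)^2$-approximation. There is an absolute constant $\gamma'>0$ such that, for every sufficiently large fixed $d$, ratio $d^{\gamma'}$ is NP-hard to attain, even with constant weights in $\{0,1\}$.*

*Proof* For fixed $d$, the centroid $\bar t$ of $T$ can be computed in polynomial time by triangulation. By the Minkowski–Radon inequality (see Hammer 1951), $\bar t-(t-\bar t)/d\in T$ for all $t\in T$. So every affine function $f$ that is non-negative on $T$ satisfies $f(t)\le(d+1)f(\bar t)$.

The robust cost of any $X$ therefore lies between its cost at $\bar t$ and $(d+1)^2$ times that cost. Apply the 2-approximation of Plesník (1987) at $\bar t$. With constant weights, the same argument gives ratio $2(d+1)$.

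For the lower bound, use only the first link of Sect. 5, between layers $L_0$ and $L_1$. Give weight 1 to $L_1$ and weight 0 to all other vertices. Give all root edges length $h$, and put $p=2k$. Color $L_1$ so that distinct vertices within four edges of each other in the link get different colors, and define $T$ and the lengths as in Step 2. Now $d=h^{O(1)}$.

If the formula is satisfiable, Lemma 5.4(a) gives cost at most 2. Otherwise, let $|X|\le p$. By Lemma 5.4(b), some $v\in L_1\setminus X$ is not reached by $X\cap L_0$. Let $C$ consist of $v$ and its parents outside $X$, and mark slots as in Lemma 5.6.

At most a fraction $1/h$ of each row is marked. For $v$ this holds by its choice, and for the other children it holds because the link is thin. The vertices with marked slots are within two edges of $v$, so their colors are distinct. Hence there is a scenario in which every edge leaving $C$ has length at least $h$, and $X$ has cost at least $h$. Taking $h$ as large as $d$ allows gives the gap $h/2=d^{\Omega(1)}$. □

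## 7 Conclusion

We studied the minmax $p$-center location problem on undirected networks whose edge lengths depend affinely on parameters in a polytope. For unweighted vertices and a fixed number $d$ of parameters, the best polynomial time ratio is $\Theta(\log d/\log\log d)$ unless P = NP. With vertex weights it is $d^{\Theta(1)}$. Both statements contrast with discrete uncertainty, where three scenarios already exclude every finite ratio.

Three questions remain open. When $d$ is part of the input, our bounds for the unweighted problem differ by a factor $O(\log\log p)$. The exact exponent in the weighted problem is not determined. Finally, our lower bound uses a product of simplices, and a smaller ratio may be possible for a single simplex, that is, for all mixtures of a given list of scenarios.
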